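# REPLAY, THEN VERIFY: TRAINING POLICIES ARE NEAR-OPTIMAL EXPLORERS IN OFFLINE META-REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An offline meta-learner can explore a new task by replaying the policies of its $n$ training tasks, or by running a strategy designed for exploration. When the task models are known exactly, replay can be exponentially slower. We show that this advantage disappears when each task is known only through the trajectories of its own behaviour policy. Suppose that some procedure adapts in $T$ episodes and tolerates a further shift of $\varepsilon$ in the laws of those trajectories. Then replay with reweighting and verification adapts in $O(T\log n/\varepsilon)$ episodes, at fixed accuracy and confidence. This holds for every task library, with no dependence on the horizon or the number of states and no coverage or separation assumption. For deterministic policies the overhead is $O(\min\{T,1/\varepsilon\}\log n)$, even at $\varepsilon=0$. Both overheads are optimal. The proof yields an excitation condition that involves only replayed episodes, yet is necessary for every exploration strategy. The result covers MDPs whose continuous states are recorded at finite precision. If tasks are promised to be Markov in the recorded state itself, designed exploration can again be exponentially faster, unless the tasks and policies are deterministic.

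## 1 INTRODUCTION

A context-based meta-learner leaves training with a library of policies, one for each training task. At test time it has a few episodes in which to find one that works. One line of methods spends these episodes on the library itself (Rakelly et al., 2019; Wang et al., 2023). VeriCode (Anonymous, 2027) is a simple example. It runs a spread of training codes, keeps any that succeeds, and otherwise tests candidates inferred from the episodes. Another line learns a dedicated exploration strategy (Zintgraf et al., 2020; Liu et al., 2021; Dorfman et al., 2021).

The standard example favours the second line. Suppose that one of $n$ doors pays and a sign names that door. An explorer reads the sign in one episode. The training policies walk straight to their own doors, so replay needs order $n$ episodes. The analysis of VeriCode leaves this objection open. It guarantees selection if the exploration is exciting and covers the reachable set, and it shows that an uninformative exploration fails. It does not say whether a different exploration could succeed when the training codes are uninformative.

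We answer that question for every library. The example relies on knowledge that offline data do not supply: if no training policy reads the sign, nothing in the data vouches for it. The general case is harder, because an explorer can seek out rare events, combine fragments of many policies, and adapt within an episode. We prove that all such devices together save a factor of at most order $\log n/\varepsilon$, where $\varepsilon$ is the shift that the explorer must tolerate (Theorem 1). Some libraries attain this factor (Theorem 4).

The main step is a splicing lemma. It takes tasks that replay cannot tell apart and edits them so that a given competitor cannot tell them apart either. The edits barely change what each task's own policy sees. Thus any obstruction to replay is an obstruction to every procedure (Theorem 2), and when there is no obstruction, reweighted replay succeeds (Theorem 3).

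## 2 RELATED WORK

**Test-time adaptation.** Wang et al. (2023) advocate adapting from in-distribution episodes. Dorfman et al. (2021) identify *MDP ambiguity*, in which datasets from different tasks are consistent with one MDP. Corollary 2 bounds its cost in episodes. With fully specified task models, Mutti & Tamar (2024) show that separation alone leaves a linear dependence on the number of tasks, and Thakur & Singhal (2026) give decision-specific lower bounds on probing. Without task models, selection from a library is agnostic policy learning (Jia et al., 2023). There, Li et al. (2026) attain the order of the minimax exponent by running one library policy per episode. Their guarantee is worst-case over classes of a given capacity. Ours holds library by library and allows task models, in a different model of test tasks (see Section 6).

**Interactive decision making.** The decision-estimation coefficient bounds the complexity of general interactive problems (Foster et al., 2021). The closest result is that of Chen & Rakhlin (2025), who treat unions of $n$ convex model sets, with bounds that match up to $\log n$ and other logarithmic factors. These coefficients optimise over all explorations. That optimisation is needed in general, since posterior sampling can be exponentially worse (Foster et al., 2023). Our contribution is to show that replay nearly attains the optimum for offline libraries, and to determine the loss.

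**Borrowed tools.** Our upper bound combines the tests between convex sets of Le Cam (1973) and Birgé (1984) with the method of exploration by optimisation (Lattimore & Szepesvári, 2020; Chen & Rakhlin, 2025). Corollary 1 uses the entropy argument of Russo & Van Roy (2016). Lemma B is a known form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024), which we reprove.

## 3 ANATOMY OF THE ADAPTATION COST

We first define tasks and libraries, then the optimal adaptation cost, and then state the main theorem.

**Tasks and policies.** A trajectory is $\tau=(a_1,o_1,\dots,a_H,o_H)$, over finite action and observation sets of any size. Its return is a known function $R(\tau)\in[0,1]$. A dummy first action supplies an initial observation. A *task* $M$ gives the law of each observation given the past, and a *policy* $\pi$ does the same for actions.

For a prefix $x$ of a trajectory, let $M(x)$ be the product of its observation probabilities and $\pi(x)$ the product of its action probabilities. Then $x$ has probability $P_M^\pi(x)=\pi(x)M(x)$. In these coordinates, tasks and policies form compact convex sets, and mixing means drawing a component once per episode. Write $J_M(\pi)=\mathbb E_M^\pi R$. The squared Hellinger distance under $\pi$ is

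$$h_\pi(M,M')=1-\sum_\tau \pi(\tau)\sqrt{M(\tau)M'(\tau)}.$$

It is affine in $\pi$. We use data processing and the standard inequalities $\mathrm{TV}^2\le 2h\le\mathrm{KL}$.

This model describes fully observed MDPs recorded at finite precision. If each observation is compatible with infinitely many states, assign each history its own state among those compatible with its last observation. Every task then becomes an MDP whose exact state reveals only the history. Our lower bounds therefore also apply to agents that see exact states.

**Libraries.** A library has $n$ entries. Entry $i$ consists of:

- a *behaviour policy* $\beta_i$, such as a training code or a mixture of data-collecting policies;
- a *trust set* $C_i$, any closed convex set of trajectory laws, describing what $\beta_i$ may encounter in a test task related to training task $i$;
- a *target* $v_i\in[0,1]$.

Trust sets may be total-variation balls, Wasserstein balls, contamination neighbourhoods or confidence sets for feature means. Put

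$$\mathcal M_i^\varepsilon=\{M:\ \mathrm{TV}(P_M^{\beta_i},C_i)\le\varepsilon\},\qquad \mathcal M_i=\mathcal M_i^0 .$$

We assume $\mathcal M_i\neq\emptyset$. These sets may overlap, and they leave a task unconstrained wherever $\beta_i$ does not go.

The library also fixes a finite set $\mathcal D$ of deployable policies, such as the training codes or all deterministic policies. Let $B(M)=\max_{d\in\mathcal D}J_M(d)$.

**The optimal cost.** A procedure runs arbitrary adaptively chosen policies and outputs a mixture $q$ over $\mathcal D$. Let $T^*(\varepsilon)$ be the least number of episodes with which some procedure achieves

$$\Pr\big(J_M(q)\ge v_i\big)\ge 2/3\qquad\text{for every } i\text{ and every }M\in\mathcal M_i^\varepsilon .$$

This competitor may be tailored to the library and may use simulators of all the training tasks.

**Theorem 1 (Replay is near-optimal on every library).** *Fix $\alpha\in(0,1/2]$ and $\delta\in(0,1)$, and let $L=\lceil\log_2(1/\alpha)\rceil$. On every task $M\in\bigcup_i\mathcal M_i$, the rule of Section 5 outputs $q$ with*

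$$J_M(q)\ \ge\ \max\{v_i: M\in\mathcal M_i\}-4\alpha \tag{1}$$

*with probability at least $1-\delta$. For every $\varepsilon\in[0,1]$, writing $N=T^*(\varepsilon)+\alpha^{-2}$, the rule uses*

$$O\big(\Gamma\,N\,L\log(2nL/\delta)\big)$$

*episodes whenever this quantity is finite. Here $\Gamma=1/\varepsilon$ in general, and $\Gamma=\min\{N,1/\varepsilon\}$ if every $\beta_i$ is deterministic. The constant is universal. Each episode either replays some $\beta_j$ or measures the return of a candidate.*

The rule needs neither $\varepsilon$ nor a description of the competitor. Theorem 1 follows by substituting Theorem 2 into Theorem 3.

**What the guarantee measures.** Suppose that code $\pi_i$ has trajectory law $Q_i$ and return $V_i$ in its training task. Enter it once for each radius $r\in\{0,\alpha,2\alpha,\dots,\eta\}$, with the total-variation ball of radius $r$ around $Q_i$ and target $(V_i-r-\varepsilon-\alpha)_+$. With $\Delta_i=\mathrm{TV}(P_M^{\pi_i},Q_i)$, inequality (1) gives

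$$J_M(q)\ge\max_{i:\,\Delta_i\le\eta}(V_i-\Delta_i)-\varepsilon-6\alpha .$$

In the return decomposition of Anonymous (2027), the extrapolation and offline terms remain. The loss from inferring a code is replaced by $\varepsilon+6\alpha$.

## 4 DIAGNOSIS: WHAT DEFEATS REPLAY DEFEATS EVERY EXPLORER

**The excitation number.** For a distribution $\mu$ on the entries, *replay from $\mu$* is the policy $b_\mu=\sum_j\mu_j\beta_j$. A *decoy* consists of a distribution $\mu$, tasks $M_i\in\mathcal M_i$, and a task $M_0$ with

$$B(M_0)\le v_i-\alpha\qquad\text{whenever }\mu_i>0 .$$

So $M_0$ falls short of every target that $\mu$ considers possible. The *gap* of the decoy is

$$\gamma=\sum_i\mu_i\,h_{b_\mu}(M_i,M_0). \tag{2}$$

The *excitation number* $X\in[1,\infty]$ is the supremum of $1/\gamma$ over all decoys. We set $X=1$ if there are none. The only explorations that enter this definition are replays.

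**Lemma 1 (Splicing).** *Take any $\mu$ and any tasks $M_0,M_1,\dots,M_n$, with $\gamma$ as in (2). Let $\pi$ be any policy and let $\lambda\ge1$.*

*(a) There are tasks $M_i'$ with*

$$\sum_i\mu_i\,\mathrm{TV}\big(P^{\beta_i}_{M_i'},P^{\beta_i}_{M_i}\big)\le\frac4\lambda,\qquad \sum_i\mu_i\,h_\pi(M_i',M_0)\le5\lambda\gamma .$$

*(b) If the $\beta_i$ are deterministic, there are tasks $M_i'$ with $P^{\beta_i}_{M_i'}=P^{\beta_i}_{M_i}$ for all $i$ and*

$$\sum_i\mu_i\,h_\pi(M_i',M_0)\le\tfrac32\lambda\gamma+2/\lambda .$$

*Proof idea.* Call a history stray if $\pi$ makes it more than $\lambda$ times as likely as replay does. Until then, $\pi$ gathers information at most $\lambda$ times as fast as replay. At a stray history we switch $M_i$ to $M_0$, unless the history has already distinguished the two. In $M_0$, replay strays with probability at most $1/\lambda$, whatever the horizon. The exception transfers this bound from $M_0$ to the tasks $M_i$, and it costs only a constant factor in information (Appendix A).

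**Theorem 2 (Excitation by replay is necessary).** *Let $N'=T^*(\varepsilon)+\lceil6/\alpha^2\rceil$. If $0<\varepsilon\le1$, then $X\le6400\,N'/\varepsilon$. If the $\beta_i$ are deterministic, then $X\le(280N')^2$ for every $\varepsilon\ge0$.*

That is, a large excitation number is a defect of the library which no choice of exploration can repair.

## 5 REPLAY AND VERIFY

**Scores without a complete model.** The likelihood of entry $i$ is not defined on an episode collected by $\beta_j$, since $C_i$ describes only $\beta_i$. The next lemma supplies a substitute.

Fix a threshold $u$ and let $I_u=\{i:v_i\ge u\}$. For a nonnegative vector $q$ on $\mathcal D$ of mass at most one, write

$$A_M(q)=\sum_d q(d)\big(J_M(d)-u+2\alpha\big).$$

**Lemma 2 (Scores).** *Suppose $X<\infty$. For every distribution $\mu$ on $I_u$ there are such a vector $q$ and positive functions $f_i$ of the trajectory with*

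$$\mathbb E_M^{b_\mu}[1/f_i]\le1\quad\text{for all }i\in I_u,\ M\in\mathcal M_i, \tag{3}$$

$$\sum_i\mu_i\,\mathbb E_M^{b_\mu}f_i\le1-\frac1{2X}+\frac{A_M(q)}{\alpha X}\quad\text{for every task }M. \tag{4}$$

By (3), a correct entry is unlikely to lose much weight. By (4), the total weight shrinks in expectation unless $q$ is a good candidate. The constraints are convex and depend only on the library, $\alpha$, $u$ and $\mu$.

**The procedure.** The rule has two steps.

*Replay.* Given $u$ and a confidence level $\delta'$, start with weights $w_i=1$ on $I_u$. Repeat the following for $t=1,\dots,\lfloor2X\log(4n/\delta'^2)\rfloor+1$.

1. Normalise the weights to $\mu$, and obtain $(f_i)$ and $q_t$ from Lemma 2.
2. Draw $j\sim\mu$, run $\beta_j$, and observe $\tau$.
3. Multiply each $w_i$ by $f_i(\tau)$.

The candidate is $\sum_tq_t$, normalised to mass one. It is arbitrary if the sum is zero.

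*Verify.* Start with the interval $[0,1]$ and an arbitrary kept policy. Repeat the following $L$ times, with $u$ the midpoint of the current interval.

1. If $I_u$ is empty, move to the lower half and go to the next repetition.
2. Call Replay with $\delta'=\delta/(2L)$, and run its candidate for $\lceil2\alpha^{-2}\log(4L/\delta)\rceil$ episodes.
3. If the mean return is at least $u-5\alpha/2$, keep the candidate and move to the upper half. Otherwise move to the lower half.

Deploy the last policy kept.

**Theorem 3 (Excitation by replay is sufficient).** *Suppose $X<\infty$. If $M\in\mathcal M_i$ for some $i\in I_u$, the candidate of Replay has return above $u-2\alpha$ with probability at least $1-\delta'$. The full rule satisfies (1) with probability at least $1-\delta$ and uses $O\big((X+\alpha^{-2})L\log(2nL/\delta)\big)$ episodes.*

The guarantee covers the whole adaptive rule, with dependent transitions. When all targets are equal, one call of Replay suffices and no other policy is ever run. If a prior is also available, ordinary posterior sampling can replace the scores.

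**Corollary 1 (Posterior sampling).** *Let $X<\infty$ and let all targets equal $v$. Take any finitely supported prior on pairs $(i,M)$ with $M\in\mathcal M_i$. In each episode, draw $j$ from the posterior of $i$ and run $\beta_j$. After at most $\frac12X\log n$ episodes in expectation, some deployable policy has posterior mean return above $v-\alpha$.*

**An explicit bound.** Suppose that the $\beta_i$ are deterministic and deployable, with $J_M(\beta_i)\ge v_i$ on $\mathcal M_i$. For $i\ne j$, cut each trajectory just before the first action on which $\beta_i$ and $\beta_j$ disagree. In any task, the cut trajectory has the same law under both policies. Say that $i$ and $j$ *conflict* if this law differs by at least $\alpha$ in total variation between every task of $\mathcal M_i$ and every task of $\mathcal M_j$.

**Corollary 2 (The cost of ambiguity).** *In this setting, let $\omega$ be the size of the largest set of entries with no conflicting pair. Then $X\le8\omega/\alpha^2$.*

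At fixed accuracy and confidence, adaptation therefore costs $O(\omega\log n)$ episodes. If all pairs conflict, the cost is logarithmic in the size of the library.

## 6 SHARPNESS AND SCOPE

In this section the behaviour policies are the training codes $\pi_i$, and these codes form $\mathcal D$. A *code-only* procedure runs one adaptively chosen code in each episode and may process the trajectories in any way. In the examples, $C_i$ contains only the law of $\pi_i$ in training task $i$, and all targets are $1/2$. The lower bounds hold even for the easier goal of reaching return $1/4$, with probability $2/3$, on each training task.

**Theorem 4 (Both overheads are optimal).** *Let $T\ge8$ be an integer, let $0\le\varepsilon\le1/32$, and let $n\ge64$ be a power of two.*

*(a) If $\varepsilon>0$, there is a library with $T^*(\varepsilon)=O(T)$ on which every code-only procedure needs at least $\min\{\sqrt n-4,\ T\log n/(48\varepsilon)\}$ episodes.*

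*(b) There is a library of deterministic codes with $T^*(\varepsilon)=O(T)$ on which every code-only procedure needs at least $\min\{\sqrt n-4,\ \tfrac1{12}T\min\{T,\tfrac1{4\varepsilon}\}\log n\}$ episodes.*

For large $n$ and fixed $\alpha\le1/16$, these bounds match Theorem 1 in $T$, $\varepsilon$ and $n$ simultaneously.

**When the recorded state is promised to be Markov.** Such a promise is additional knowledge. It tells an explorer that a recorded transition stays valid when its state is reached by a new route. The next theorem shows that the value of this knowledge depends on whether tasks are random.

**Theorem 5 (The value of a Markov promise).**

*(a) There is a library of $n$ deterministic Markov codes, on a finite layered state space with constant horizon, with the following property. Some procedure adapts in $O(\log n)$ episodes on every MDP on that state space that lies in $\bigcup_i\mathcal M_i^{0.01}$. Every code-only procedure needs at least $2n/3-4$ episodes.*

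*(b) Consider deterministic MDPs on a layered state space with a fixed initial state and returns in $\{0,1\}$. Suppose that every later layer has a dead state, and that visiting it forces return zero. Give each deterministic code any set of trusted successful trajectories. Suppose that some procedure reaches return $1/2$ with probability $2/3$ in $T$ episodes on every such MDP in which some code produces one of its trusted trajectories. Then on these MDPs a code-only rule finds a successful code within $\frac32H(T+2)+1$ episodes.*

## 7 LIMITATIONS AND CONCLUSION

The results count episodes. The convex program of Lemma 2 can be exponentially large in the horizon. We take the trust sets as given and assume that the behaviour policies can be executed. The comparison in Theorem 1 is between worst-case costs over those sets, and we have not optimised its dependence on $\alpha$. Further knowledge about the test task, such as smooth or shared dynamics, lies outside the comparison. Theorem 5(a) shows that structural knowledge can matter a great deal.

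Without such knowledge, one quantity computed from replayed episodes governs the cost of every adaptation procedure, up to the factors determined above. When that quantity is small, the training policies are good explorers. When it is large, the remedy is broader data or a justified structural assumption.

## A PROOFS FOR SECTION 4

### A.1 Conventions and two lemmas

Fix tasks $M$ and $M_0$. An *action prefix* is a prefix that ends in an action. For such a prefix $x$, put

$$c(x)=\sqrt{M(x)M_0(x)}-\sum_o\sqrt{M(xo)M_0(xo)} .$$

This equals $\sqrt{M(x)M_0(x)}$ times the squared Hellinger distance between the two observation kernels at $x$. In particular $c(x)\ge0$, and $c(x)=0$ when the kernels agree. Telescoping along the tree of prefixes gives three facts.

- **(F1)** $h_\pi(M,M_0)=\sum_x\pi(x)c(x)$.
- **(F2)** The terms at or after a prefix $y$ sum to at most $\pi(y)\sqrt{M(y)M_0(y)}$.
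- **(F3)** Let $S$ be a set of prefixes, none extending another. Let $U$ be the sum of the terms whose $x$ has no prefix in $S$. Then $U$ is the squared Hellinger distance between the two laws of the trajectory stopped on reaching $S$. Hence
$$\sum_{y\in S}\pi(y)\big(\sqrt{M(y)}-\sqrt{M_0(y)}\big)^2\le2U.$$

Call $x$ *exposed for $M$* if some prefix $y$ of $x$, possibly $x$ itself, has $M(y)>4M_0(y)$.

**Lemma A.** *$h_\pi(M,M_0)\le5\sum_{x\text{ unexposed}}\pi(x)c(x)$.*

*Proof.* Let $S$ be the set of minimal exposed prefixes, so that the sum on the right is the $U$ of (F3). If $a>2b\ge0$, then $(a-b)^2\ge(a/2)\,b$. By (F2) and (F3), the exposed terms therefore sum to at most

$$\sum_{y\in S}\pi(y)\sqrt{M(y)M_0(y)}\le2\sum_{y\in S}\pi(y)\big(\sqrt{M(y)}-\sqrt{M_0(y)}\big)^2\le4U.\qquad\square$$

**Lemma B.** *Let a procedure run $N$ episodes. Let $\bar\pi$ be the mixture policy obtained by running the procedure on $M_0$ and taking the policy of a uniformly chosen episode. For every task $M$, the squared Hellinger distance between the laws of the $N$ trajectories under $M$ and under $M_0$ is at most $10N\,h_{\bar\pi}(M,M_0)$.*

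*Proof.* Fix the procedure's random seed, so that its $t$-th policy $\pi_t$ is a function of the earlier episodes. Regard the transcript as one trajectory whose observations are whole episodes. At an unexposed prefix, $\sqrt{M(x)M_0(x)}\le2M_0(x)$. Lemma A then bounds the distance by $10\sum_t\mathbb E_{M_0}h_{\pi_t}(M,M_0)$. Average over the seed, using convexity of the squared Hellinger distance and the fact that $h_\pi$ is affine in $\pi$. □

### A.2 Proof of Lemma 1

Write $b=b_\mu$, and let $c_i$ be the function $c$ of the pair $(M_i,M_0)$.

*Part (a).* Let $S$ be the set of minimal action prefixes with $\pi(x)>\lambda b(x)$. Let $S_i$ consist of the members of $S$ that are unexposed for $M_i$. Define $M_i'$ to use the kernels of $M_0$ at and after every prefix in $S_i$, and those of $M_i$ elsewhere.

Under $\beta_i$, the tasks $M_i'$ and $M_i$ can be coupled until $S_i$ is reached. Thus

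$$\mathrm{TV}\big(P^{\beta_i}_{M_i'},P^{\beta_i}_{M_i}\big)\le\sum_{x\in S_i}\beta_i(x)M_i(x)\le4\sum_{x\in S}\beta_i(x)M_0(x).$$

The $\mu$-average of the right side is

$$4\sum_{x\in S}b(x)M_0(x)\le\frac4\lambda\sum_{x\in S}\pi(x)M_0(x)\le\frac4\lambda ,$$

because the prefixes in $S$ are disjoint events.

Now let $x$ be an action prefix that is unexposed for $M_i'$. There are two cases.

- Suppose that $x$ has a prefix $y\in S$. The tasks $M_i'$ and $M_i$ agree on $y$ and its prefixes, so $y$ is unexposed for $M_i$. Hence $y\in S_i$, the kernels of $M_i'$ and $M_0$ agree at $x$, and $x$ contributes zero.
- Otherwise $x$ contributes $\pi(x)c_i(x)\le\lambda b(x)c_i(x)$.

Lemma A and (F1) give $h_\pi(M_i',M_0)\le5\lambda h_b(M_i,M_0)$. Average over $\mu$.

*Part (b).* Now $\beta_i(x)\in\{0,1\}$. Let $S$ be the set of minimal action prefixes with $b(x)<1/\lambda$. Define $M_i'$ to use the kernels of $M_0$ at and after each $x\in S$ with $\beta_i(x)=0$, and those of $M_i$ elsewhere. The law under $\beta_i$ is unchanged.

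Let $U_i$ be the sum of $\pi(x)c_i(x)$ over action prefixes with no prefix in $S$. On these prefixes $\pi(x)\le1\le\lambda b(x)$, so $U_i\le\lambda h_b(M_i,M_0)$. Using (F2), then the inequality $\sqrt{st}\le2t+(\sqrt s-\sqrt t)^2/4$, and then (F3), we obtain

$$\begin{aligned}h_\pi(M_i',M_0)&\le U_i+\sum_{x\in S}\beta_i(x)\pi(x)\sqrt{M_i(x)M_0(x)}\\&\le\tfrac32U_i+2\sum_{x\in S}\beta_i(x)\pi(x)M_0(x).\end{aligned}$$

The last term has $\mu$-average $2\sum_{x\in S}b(x)\pi(x)M_0(x)\le2/\lambda$. □

### A.3 Proof of Theorem 2

We may assume that $T^*(\varepsilon)$ is finite and that a decoy exists. Fix a decoy $(\mu,M_0,(M_i))$ with gap $\gamma$. Take an optimal procedure and append $\lceil6/\alpha^2\rceil$ episodes of its output, for $N'$ episodes in total. Let $\bar\pi$ be the policy of Lemma B for this extended procedure. It does not depend on $i$.

Fix $i$ with $\mu_i>0$ and any $M\in\mathcal M_i^\varepsilon$. Consider the event that the appended episodes have mean return at least $v_i-\alpha/2$. By Hoeffding's inequality, its probability under $M$ is at least $\frac23(1-e^{-3})$. Under $M_0$ it is at most $e^{-3}$, since $B(M_0)\le v_i-\alpha$. The difference exceeds $1/2$, so the transcripts have squared Hellinger distance at least $1/8$. Lemma B gives

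$$h_{\bar\pi}(M,M_0)\ge\frac1{80N'} . \tag{5}$$

Apply Lemma 1(a) with $\pi=\bar\pi$ and $\lambda=8/\varepsilon$. By Markov's inequality, $M_i'\in\mathcal M_i^\varepsilon$ for a set of indices of $\mu$-mass at least $1/2$. Then (5) gives $1/(160N')\le40\gamma/\varepsilon$, that is, $1/\gamma\le6400N'/\varepsilon$.

For deterministic policies apply Lemma 1(b). Every $M_i'$ lies in $\mathcal M_i$, so $1/(80N')\le\frac32\lambda\gamma+2/\lambda$ for all $\lambda\ge1$. This forces $\gamma>0$. Taking $\lambda=\gamma^{-1/2}$ gives $1/\gamma\le(280N')^2$.

In both cases, take the supremum over decoys. □

## B PROOFS FOR SECTION 5

We use the following case of the minimax theorem of Sion (1958). Let $\phi(y,z)$ be continuous, convex in $y$ on a convex set, and affine in $z$ on a compact convex set. Then $\inf_y\max_z\phi=\sup_z\inf_y\phi$.

### B.1 Proof of Lemma 2

All expectations are under $b=b_\mu$. Let $F_i$ be the set of positive functions satisfying (3) for entry $i$. It is convex and contains the constant $1$.

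Fix a task $M$ and let $d_i=\min_{M'\in\mathcal M_i}h_b(M',M)$. For positive $f$ and $M'\in\mathcal M_i$, put

$$\psi(f,M')=\tfrac12\big(\mathbb E_Mf+\mathbb E_{M'}[1/f]\big).$$

Minimising separately at each trajectory gives $\inf_f\psi(f,M')=1-h_b(M',M)$. The set $\mathcal M_i$ is compact and convex, so $\inf_f\max_{M'}\psi=1-d_i$.

Given $f$, let $\kappa=\max_{M'\in\mathcal M_i}\mathbb E_{M'}[1/f]$. Then $\kappa f\in F_i$. By the inequality of arithmetic and geometric means, $\mathbb E_M[\kappa f]\le(\max_{M'}\psi(f,M'))^2$. Therefore

$$\inf_{f\in F_i}\mathbb E_Mf\le(1-d_i)^2\le1-d_i . \tag{6}$$

Next, for $f_i\in F_i$, consider

$$\Phi\big((f,q),M\big)=\sum_i\mu_i\mathbb E_Mf_i-\frac{A_M(q)}{\alpha X}.$$

This function is affine in $(f,q)$ and affine in $M$. We claim that $\inf_{f,q}\Phi\le1-1/X$ for each $M$.

- If $B(M)\le u-\alpha$, then $\mu$, $M$ and the minimisers defining the $d_i$ form a decoy. So $\sum_i\mu_id_i\ge1/X$. Take $q=0$ and use (6).
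- Otherwise take all $f_i=1$, and let $q$ be a unit mass on a best deployable policy. Then $A_M(q)>\alpha$.

By the minimax theorem, $\inf_{f,q}\max_M\Phi\le1-1/X$. Hence some $(f,q)$ has $\max_M\Phi\le1-1/(2X)$, which is (4). □

### B.2 Proof of Theorem 3

*Replay.* Let $W_t$ be the total weight after $t$ episodes, and let $m$ be the number of episodes. By (4) and $1+x\le e^x$,

$$Z_t=\frac{W_t}{W_0}\exp\Big(\frac t{2X}-\frac1{\alpha X}\sum_{s\le t}A_M(q_s)\Big)$$

is a nonnegative supermartingale with $Z_0=1$. For an entry $i\in I_u$ with $M\in\mathcal M_i$, inequality (3) shows that $1/w_i$ is also one.

By Markov's inequality, with probability at least $1-\delta'$ both are at most $2/\delta'$ at time $m$. Since $W_m\ge w_i$ and $W_0\le n$, on this event

$$\frac1{\alpha X}\sum_{s\le m}A_M(q_s)\ \ge\ \frac m{2X}-\log\frac{4n}{\delta'^2}\ >\ 0 .$$

So $\sum_sq_s\neq0$, and its normalisation has return above $u-2\alpha$.

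*Verify.* Let $v^*=\max\{v_i:M\in\mathcal M_i\}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every measured mean is within $\alpha/2$ of its expectation and every call with $u\le v^*$ succeeds.

On this event, every threshold $u\le v^*$ passes. The upper endpoint of the interval therefore stays at least $v^*$. A candidate that passes at $u$ has return at least $u-3\alpha$, so the kept policy always has return at least the lower endpoint minus $3\alpha$. The final interval has length at most $\alpha$, which gives (1). The episode count is the sum over the $L$ repetitions. □

### B.3 Proof of Corollary 1

Condition on the past. Let $\mu$ be the posterior of $i$, let $M_i$ be the posterior mean of $M$ given $i$, and let $M_0=\sum_i\mu_iM_i$. By convexity, $M_i\in\mathcal M_i$.

If no deployable policy has posterior mean return above $v-\alpha$, these objects form a decoy. The next episode then carries mutual information about $i$ equal to

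$$\sum_{i,j}\mu_i\mu_j\,\mathrm{KL}\big(P^{\beta_j}_{M_i}\,\big\|\,P^{\beta_j}_{M_0}\big)\ge2\gamma\ge2/X .$$

By the chain rule, the expected sum of these quantities over all episodes is at most $\log n$. □

### B.4 Proof of Corollary 2

Fix a decoy and put $t_{ij}=\mathrm{TV}(P^{\beta_j}_{M_i},P^{\beta_j}_{M_0})$. Then $\gamma\ge\frac12\sum_{i,j}\mu_i\mu_jt_{ij}^2$.

If $\mu_i>0$, the returns of $\beta_i$ in $M_i$ and $M_0$ differ by at least $\alpha$, so $t_{ii}\ge\alpha$. If $i$ and $j$ conflict, the triangle inequality for their cut trajectory gives $t_{ij}+t_{ji}\ge\alpha$, so $t_{ij}^2+t_{ji}^2\ge\alpha^2/2$. With $G$ the adjacency matrix of the conflict graph,

$$\gamma\ge\frac{\alpha^2}8\,\mu^\top(I+G)\mu .$$

By the theorem of Motzkin & Straus (1965), the minimum of $\mu^\top(I+G)\mu$ over distributions is the reciprocal of the independence number of the graph. That number is $\omega$. □

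## C PROOFS FOR SECTION 6

### C.1 Two tools

Median elimination (Even-Dar et al., 2006) selects from $k$ policies one whose return is within $1/4$ of the best, with probability at least $0.9$, in $O(k)$ episodes. The second tool bounds code-only procedures.

**Lemma C.** *Let $M_0,M_1,\dots,M_n$ be tasks such that, for all distinct $i,j\in[n]$,*

$$J_{M_i}(\pi_j)=0,\qquad\mathrm{KL}\big(P^{\pi_j}_{M_i}\,\big\|\,P^{\pi_j}_{M_0}\big)\le\kappa .$$

*Suppose that a code-only procedure with $N$ episodes reaches return $1/4$ with probability $2/3$ on every $M_i$, $i\in[n]$. If $\kappa=0$, then $N\ge2n/3-4$. If $\kappa>0$ and $n\ge64$, then $N\ge\min\{\sqrt n-4,\ \log n/(6\kappa)\}$.*

*Proof.* Let $E_i$ be the event that the procedure runs $\pi_i$ or gives it output weight at least $1/4$. This event has probability at least $2/3$ under $M_i$. At most $N+4$ of these events occur together, so some $E_i$ has probability at most $(N+4)/n$ under $M_0$.

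Fix this $i$, and alter the interaction with $M_i$ by answering runs of $\pi_i$ from $M_0$. The probability of $E_i$ is unchanged. The altered transcript has relative entropy at most $N\kappa$ from the transcript under $M_0$.

If $\kappa=0$, it follows that $2/3\le(N+4)/n$. Otherwise suppose that $N+4\le\sqrt n$. Data processing gives

$$N\kappa\ge\tfrac23\log\frac n{N+4}-\log2\ge\tfrac13\log n-\log2\ge\tfrac16\log n.\qquad\square$$

### C.2 Proof of Theorem 4

*The library.* Let $n=2^m$. Take an integer $K\ge1$ and numbers $p,\rho\in(0,1]$ such that $s=p\rho$ satisfies $4\varepsilon\le s\le1/8$.

Each episode starts by displaying a fresh context $(e_i,\ell_i,z_i)_{i\le n}$. Each $e_i$ is Bernoulli($p$), each $\ell_i$ is uniform on $[K]$, and $i\mapsto z_i$ is a uniform bijection onto $\{0,1\}^m$. These choices are independent.

The agent then takes one of $n$ doors or one of $K$ gates. A door ends the episode. Behind a gate, the task displays $m$ bits one at a time, the agent answers each with a bit, and the return is zero. Short episodes are padded to a common horizon.

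In task $M_i$, door $i$ pays $1$ and the other doors pay $0$. The $k$-th displayed bit is *forced* to equal $z_i(k)$ if $e_i=1$, the gate is $\ell_i$, and all earlier answers matched $z_i$. Otherwise it is a fair coin.

If $e_i=1$, code $\pi_i$ takes gate $\ell_i$ with probability $\rho$ and answers with the bits of $z_i$. In all other cases it takes door $i$.

*A fast explorer.* Let $M\in\mathcal M_i^\varepsilon$. Then $J_M(\pi_i)\ge1-s-\varepsilon>3/4$. Let $\sigma$ be the policy that takes a uniform gate and echoes the displayed bits.

Let $E$ be the event that $e_i=1$, the gate is $\ell_i$, and both the displayed and the answered strings equal $z_i$. We have $P_M^{\pi_i}(E)\ge s-\varepsilon\ge3s/4$. On $E$, we have $\pi_i(\tau)=\rho$ and $\sigma(\tau)=1/K$. Hence $P_M^\sigma(E)\ge3p/(4K)$.

Run $\sigma$ for $\lceil4K/p\rceil$ episodes. In each, list the index $j$ whose string $z_j$ was displayed, if there is one. The list contains $i$ with probability at least $1-e^{-3}$. Median elimination on the list then shows that $T^*(\varepsilon)=O(K/p)$.

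*Code-only procedures.* Let $M_0$ have the same contexts, no paying door, and only fair bits. Run $\pi_j$ in $M_i$, with $j\ne i$. The $k$-th bit is forced only if $e_i=1$, code $j$ takes a gate, $\ell_j=\ell_i$, and $z_j$ agrees with $z_i$ on the first $k-1$ bits. This has probability at most $(ps/K)\,2^{-(k-1)}$.

Each forced bit contributes $\log2$ to the relative entropy, so Lemma C applies with $\kappa=2ps/K$. It gives

$$N\ge\min\Big\{\sqrt n-4,\ \frac Kp\cdot\frac{\log n}{12s}\Big\}.$$

For (a), take $p=1$, $\rho=4\varepsilon$ and $K=T$. For (b), take $\rho=1$, $p=\max\{4\varepsilon,1/T\}$ and $K=\lceil pT\rceil$. The codes are then deterministic, and $T\le K/p\le2T$. □

### C.3 Proof of Theorem 5(a)

*The library.* The initial state $x$ is uniform on $\{\pm1\}^n$. Task $i$ has three steps.

1. At $x$, the actions *pass* and *door $i$* lead to a state hall($x$). Other actions lead to a dead state, which is absorbing and pays nothing.
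2. At hall($x$), the action *read* leads to the state label($i$). Other actions, including *skip*, lead to label($0$).
3. At any label, door $i$ pays $1$ and other actions pay $0$.

If $x_i=1$, code $i$ plays door $i$, read, door $i$. If $x_i=-1$, it plays pass, skip, door $i$.

The trajectory law of code $j$ is the same in every task $i\ne j$. It equals the law in the task $M_0$ that has the same pass and skip transitions and no working door. Lemma C with $\kappa=0$ gives the lower bound.

*A fast explorer.* Let $M\in\mathcal M_i^{0.01}$ be an MDP on these states. Its initial law $\nu$ is within $0.01$ of uniform in total variation. Let $f(x)$ be the probability that pass fails to reach hall($x$). Let $r(x)$ be the probability that read at hall($x$) fails to reach label($i$). By the Markov promise, $r(x)$ does not depend on how the hall was entered. Comparing the law of code $i$ in $M$ with its training law gives

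$$\mathbb E_\nu\big[f\,\mathbf 1\{x_i=-1\}\big]\le0.01,\qquad\mathbb E_\nu\big[r\,\mathbf 1\{x_i=1\}\big]\le0.01 .$$

Play pass and then read, for $O(\log n)$ episodes. List the nonzero labels seen in the first $20$ episodes. Also estimate every $\mathbb E_\nu[fx_j]$, and list each $j$ whose estimate is at least $0.2$. By Hoeffding's inequality and a union bound, all estimates are within $0.02$ with probability at least $0.99$. Work on this event.

- If $\mathbb E_\nu f\le1/4$, label($i$) appears in each episode with probability at least $0.49-0.25-0.01=0.23$. So $i$ is listed except with probability $0.77^{20}<0.01$.
- If $\mathbb E_\nu f>1/4$, then $\mathbb E_\nu[fx_i]\ge0.25-0.02=0.23$. So $i$ is listed by its estimate.

Every $j$ listed by its estimate has $\mathbb E_{\rm unif}[fx_j]\ge0.16$. The functions $x_j$ are orthonormal under the uniform law, so Bessel's inequality allows at most $39$ such indices. The list therefore has at most $59$ members. Since $J_M(\pi_i)\ge0.99$, median elimination finishes in $O(1)$ episodes. The total failure probability is below $1/3$. □

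### C.4 Proof of Theorem 5(b)

The rule follows the certificate-querying argument of Beals et al. (2001). Choose any code with a trusted trajectory that follows the code's actions and contradicts no transition observed so far. Run that code, and stop if it succeeds. Such a choice always exists.

Suppose that the rule fails $N$ times in the true MDP $M$, with chosen trajectories $\tau_1,\dots,\tau_N$. Let $e_t$ be the first state-action pair of $\tau_t$ whose successor in $M$ differs from its successor in $\tau_t$. Episode $t$ observes $e_t$, and later choices respect that observation. So the pairs $e_t$ are distinct, and some layer $h$ contains $k\ge N/H$ of them.

Let $M_0$ agree with $M$ before layer $h$, and let all its transitions from layer $h$ onward lead to dead states. For each of the $k$ indices $t$, obtain $M_t$ by overwriting $M_0$ with the transitions of $\tau_t$. This changes nothing before layer $h$. In $M_t$, the code chosen in round $t$ produces the trusted trajectory $\tau_t$. The competing procedure must therefore succeed on $M_t$.

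Since $\tau_t$ avoids dead states, an episode in $M_t$ coincides with the episode in $M_0$ unless it uses $e_t$. Couple the procedure's runs on $M_t$ and $M_0$. It can succeed on $M_t$ only if, on $M_0$, it uses $e_t$ or outputs a policy that uses $e_t$ with probability at least $1/2$. Each episode uses one pair in layer $h$, so this happens for at most $T+2$ indices $t$. Hence $\frac23k\le T+2$, and $N\le\frac32H(T+2)$. □
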